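# One Noisy Label per Vertex: The Exact Exponent of Active Learning on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a binary labeling of a graph can be learned when each vertex carries a single noisy label, so that repeating a query is useless. Consider graphs with $n$ vertices and maximum degree $\Delta$, balanced labelings with at most $b$ boundary vertices, and noise rate $\gamma$. Up to polylogarithmic factors, the minimax Hamming error after $q$ adaptive queries is
$$b+n\,(b/q)^{1/s}.$$
Here $s$ is the order at which the Rényi divergence between the two answer distributions reaches $\log(\Delta-1)$, capped at $1$. Non-adaptive queries give error $nb/q$. Adaptivity therefore improves the exponent if and only if $(1-2\gamma)\log\frac{1-\gamma}{\gamma}>\log(\Delta-1)$. The rate is attained in polynomial time by combining the S² algorithm with sequential decoding. On lattices we show that weak noise costs only logarithmic factors, while in dimension four strong noise costs a polynomial factor.

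## 1 Introduction

Suppose that the vertices of a known graph have hidden binary labels, which we may buy one at a time. Dasarathy, Nowak and Zhu [13] showed that their S² algorithm recovers all the labels if the classes consist of large connected pieces. The number of queries is nearly linear in the number $b$ of vertices on the boundary between the classes. To cope with noise, they repeat each query and take a vote.

Voting requires independent answers. In a labeled data set, or with a single annotator, a second query returns the same answer as the first. Noise of this kind is called *persistent*. The paper [13] leaves a finer treatment of noise open. It also points out that no characterization of the Hamming error is available on general graphs. We treat the two questions together, by finding the minimax Hamming error under persistent noise over graphs of bounded degree.

One might hope to replace the vote over repetitions by a vote over nearby vertices. This fails because a class can reach a sizeable region through a corridor one vertex wide, which loses every local vote. Following such a corridor through a branching graph is like decoding a tree code, and it has a polynomial cost. Our contributions are as follows.

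- **The exact exponent.** For every degree bound $\Delta\ge3$ and noise rate $\gamma\in(0,1/2)$, the minimax error is $b+n(b/q)^{1/s}$ up to polylogarithmic factors, with an explicit $s=s(\Delta,\gamma)\in(0,1]$ (Theorem 1). Thus any positive amount of persistent noise turns the exact recovery of S² into a power law.
- **A sharp threshold for adaptivity.** Adaptive queries beat the non-adaptive exponent exactly when $(1-2\gamma)\log\frac{1-\gamma}{\gamma}>\log(\Delta-1)$.
- **An efficient algorithm.** The upper bound holds on every connected graph of degree at most $\Delta$ (Theorem 2). The algorithm needs an upper bound on the noise rate and no information about the labeling.
- **A transition on lattices.** Below the threshold, $\tilde O(b)$ queries give error $\tilde O(b)$ on lattices. On the four-dimensional lattice this becomes impossible when the noise is strong (Theorem 3).

### 1.1 Related Work

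Learning a cut by bisecting paths goes back to Afshani et al. [1]. The rule of bisecting the shortest available path is from [13], and we use it as a subroutine. Later work covers hypergraphs [10], convex classes [20], and adversarially modified graphs with a truthful label oracle [8]. Another line of work chooses all queries in advance and bounds the error through the cut size [16, 9, 11, 18]. Treating flipped labels as part of the target does not make these cut-size bounds useful here, since the cut then has order $n$ edges. We know of no earlier minimax rate for adaptive learning of graph cuts under persistent noise. Such noise has been studied for sorting [7] and for finding a target in a tree [6].

Our tracing step borrows from sequential decoding. Its score is Fano's metric [14]. The polynomial tail of decoding effort is due to Jacobs and Berlekamp [17]; see also Arikan [4]. Similar searches appear in road tracking [15, 12] and in branching random walks [19, 2], where the exponential tilting that we use is standard.

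Arias-Castro et al. [3] and Berger and Peres [5] study the detection of one hidden path when all vertices are observed. The comparison of a divergence with the logarithm of a branching number appears there, as does the second moment argument that we use on the lattice. In our problem the graph is arbitrary, the hidden object is a whole labeling, queries may be placed anywhere, and the loss is the Hamming error.

## 2 Preliminaries and Problem Setup

Fix $\Delta\ge3$ and $\gamma\in(0,1/2)$. Constants $K,c>0$ and those in $O(\cdot)$ depend only on $\Delta$ and $\gamma$, and may change between occurrences. We assume that $n$ is large in terms of $\Delta$ and $\gamma$. Logarithms are natural.

Let $G=(V,E)$ be connected, with $n$ vertices and degrees at most $\Delta$, and let $f:V\to\{-1,+1\}$. As in [13], $C$ is the set of edges whose ends have different labels, and $\partial C$ is the set of ends of these edges. The *components* of $f$ are the connected components of $G-C$. We call $f$ *$\beta$-balanced* if each has at least $\beta n$ vertices.

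Answers $y(v)\in\{-1,+1\}$ are drawn once, independently over vertices, with $\mathbb P[y(v)\ne f(v)]\le\gamma$. A query to $v$ returns $y(v)$. Our lower bounds use flip probability exactly $\gamma$. An algorithm knows $G$, makes at most $q\le n$ queries, and outputs $\hat f$. Its error is $\mathrm{err}=|\{v:\hat f(v)\ne f(v)\}|$. Define
$$\mathcal R(n,b,\beta,q)=\sup_G\ \inf_{\text{algorithms}}\ \sup\ \mathbb E[\mathrm{err}],$$
where the inner supremum is over $\beta$-balanced $f$ with $|\partial C|\le b$ and over the flip probabilities. Algorithms may be randomized. Let $\mathcal R^{\rm na}$ be the same quantity for algorithms that choose all their queries in advance. The following baseline is proved in Appendix A by standard arguments.

**Proposition 1.** If $\log^2n\le b\le q\le n$ and $\beta\le1/3$, then $\mathcal R\ge cb$ and $c\,nb/q\le\mathcal R^{\rm na}\le K(nb/q)\log n$.

### 2.1 The exponent

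Put $d=\Delta-1$, $\lambda=\log\frac{1-\gamma}{\gamma}$, and
$$Z(u)=d^{\,1-u}\left(\gamma^{u}(1-\gamma)^{1-u}+\gamma^{1-u}(1-\gamma)^{u}\right).$$

**Definition 1.** The number $s=s(\Delta,\gamma)$ is the smallest root of $Z(u)=1$ in $(0,1]$.

The function $\log Z$ is strictly convex, with $Z(0)=d$, $Z(1)=1$ and $Z'(1)=(1-2\gamma)\lambda-\log d$. Hence $Z'(s)\le0$, and
$$s<1\iff(1-2\gamma)\lambda>\log d.$$
When $s<1$ we have $Z<1$ on $(s,1)$. In that case $s$ is the order at which the Rényi divergence between $\mathrm{Ber}(1-\gamma)$ and $\mathrm{Ber}(\gamma)$ equals $\log d$.

For $\sigma=\pm1$, the *$\sigma$-score* of a vertex is $\xi_\sigma(v)=\sigma\lambda y(v)-\log d$. The score of a set is the sum over its vertices. Let $u\in[0,1]$. Direct calculation gives $\mathbb Ee^{u\xi_\sigma(v)}\le Z(u)/d$ if $f(v)=-\sigma$, and $\mathbb Ee^{-(1-u)\xi_\sigma(v)}\le Z(u)$ if $f(v)=\sigma$. Both are equalities at flip probability $\gamma$. By Markov's inequality, a fixed set of $r$ vertices satisfies
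$$\mathbb P[\sigma\text{-score}\ge-h]\le e^{uh}\,(Z(u)/d)^r\quad\text{if all its labels are }-\sigma,\tag{1}$$
$$\mathbb P[\sigma\text{-score}<-h]\le e^{-(1-s)h}\quad\text{if all its labels are }\sigma.\tag{2}$$

## 3 The Bisect-and-Trace algorithm

The algorithm runs S² on small blocks of vertices. It then follows possible corridors away from the boundary it has found. The blocks come from a standard fact, proved in Appendix B.

**Lemma 1.** A connected graph with degrees at most $\Delta$ and at least $t$ vertices can be partitioned, in polynomial time, into connected sets of size between $t$ and $\Delta t$.

Let $t=\lceil6\log n/(1-2\gamma)^2\rceil$, and call the parts of such a partition of $V$ *blocks*. Two blocks are adjacent if an edge joins them. To *open* a block is to query all its vertices; until then it is *closed*. The *vote* of a block is the majority of its answers, with ties going to $+1$. We write $F(v)$ for the vote of the block containing $v$.

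A *gap* is a path of blocks whose ends are open and have opposite votes, and whose interior is non-empty and closed. To *bisect* is to open a middle block of a shortest gap.

Suppose that some block is open and there is no gap. Then the open neighbors of each connected component of closed blocks all have the same vote. The *current estimate* $\hat f$ gives that vote to the component, and equals $F$ on open blocks. Consequently,
$$\text{adjacent vertices with different estimates both lie in open blocks.}\tag{3}$$

If $s<1$, set
$$H=\left\lceil\frac{3\log n}{1-s}\right\rceil,\qquad T=\left\lceil\frac{H+3\log n}{-\log Z((1+s)/2)}\right\rceil.$$
Both are $O(\log n)$.

**Definition 2.** An *$h$-trail* is a walk $v_0,v_1,\dots,v_r$ in $G$, with $r\ge1$ and all vertices in open blocks, such that for some $\sigma$:

- $F(v_0)=\sigma$ and $F(v_1)=\dots=F(v_r)=-\sigma$;
- every stretch of at most $T$ consecutive vertices among $v_1,\dots,v_r$ consists of distinct vertices and has $\sigma$-score at least $-h$.

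A trail is thus a plausible corridor of label $\sigma$ through blocks that vote against it. The level $h$ sets how much contrary evidence is tolerated.

> **Algorithm 1: Bisect-and-Trace**
>
> **Input:** graph $G$, budget $q$, noise bound $\gamma$.
>
> 1. Partition $V$ into blocks.
> 2. Draw $N_0=\lfloor q/(2\Delta t)\rfloor$ independent uniform vertices, called *seeds*, and open their blocks.
> 3. Bisect until there is no gap. Record the current estimate.
> 4. If $s<1$, then for each level $h=0,1,\dots,H$, repeat the following until neither rule applies, and then record the current estimate.
>    - If there is a gap, bisect.
>    - Otherwise, if the last vertex of an $h$-trail has a neighbor in a closed block, open that block.

### 3.1 Stopping criterion

The algorithm stops when it finishes, or when opening the next block would exceed the budget. It returns the last recorded estimate. If $N_0=0$ or nothing has been recorded, it returns a constant labeling. Raising $h$ until the budget runs out removes the need to know $b$.

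Whether a trail can be extended by a given vertex depends only on $\sigma$ and on its last $T$ vertices. The last vertices of all trails can therefore be found by a search over $O(n\Delta^T)=n^{O(1)}$ states. So the running time is polynomial for fixed $\Delta$ and $\gamma$.

## 4 Analysis

### 4.1 The minimax error

**Theorem 1.** There is $K=K(\Delta,\gamma)$ such that, whenever $\beta\le1/3$, $\log^Kn\le b\le q\le n$ and $q\ge K\beta^{-1}\log^2n$,
$$\frac{b+n(b/q)^{1/s}}{\log^Kn}\ \le\ \mathcal R(n,b,\beta,q)\ \le\ \left(b+n(b/q)^{1/s}\right)\log^Kn.$$

The lower bound is proved in Appendix C. The upper bound follows from a guarantee that needs no balancedness. Let $\mu_f(M)$ be the number of vertices in components of $f$ with fewer than $M$ vertices.

**Theorem 2.** For every $G$, every $f$, every $b\ge\max(|\partial C|,1)$ and every budget $q$, Algorithm 1 satisfies
$$\mathbb E[\mathrm{err}]\le\mu_f\!\left(\frac{Kn\log^2n}{q}\right)+Kb\log n+Kn\left(\frac{b\log^4n}{q}\right)^{1/s}.$$

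Some remarks precede the proof.

**1.** The first term vanishes when $f$ is $\beta$-balanced and $q\ge K\beta^{-1}\log^2n$. This gives the upper bound in Theorem 1.

**2.** If $s=1$, Proposition 1 shows that adaptivity gains at most a polylogarithmic factor. If $s<1$, it gains a power of $q/b$ until the error reaches the floor $b$. The critical noise rate is about $0.22$ for $\Delta=3$, $0.16$ for $\Delta=4$ and $0.07$ for $\Delta=10$. It is asymptotic to $1/\Delta$.

**3.** The exponent $1/s$ equals $2$ when $4\gamma(1-\gamma)(\Delta-1)=1$. As $\gamma\to0$ it grows like $\log(1/\gamma)/\log(\Delta-1)$. The noiseless guarantee of [13] corresponds to the limit $1/s=\infty$.

**4.** The exponent arises as follows. Level $h$ costs about $be^{sh}$ queries and loses a true corridor in about $be^{-(1-s)h}$ places. Each loss hides only about $n/q$ vertices, because a larger region would contain a seed. Setting $q=be^{sh}$ gives error $ne^{-h}=n(b/q)^{1/s}$.

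### 4.2 Proof of Theorem 2

Let $X$ be the union of the blocks that meet $\partial C$. This set is not random, and $|X|\le\Delta tb$. Every other block is connected and contains no cut edge, so $f$ is constant on it. By Hoeffding's inequality, the event
$$\mathcal E_1=\{F=f\text{ on }V\setminus X\}$$
has probability at least $1-n^{-2}$. On $\mathcal E_1$, every edge whose ends have different votes has an end in $X$.

**The number of queries.** Suppose that $s<1$. An *$h$-decoy* is a self-avoiding path of at most $T$ vertices, all with the same true label $-\sigma$, in which every subpath has $\sigma$-score at least $-h$. Let $U_h$ consist of $X$ together with the last vertices of all $h$-decoys that start at a neighbor of $X$. This set depends on the answers but not on the course of the algorithm.

**Lemma 2.** With probability at least $1-2n^{-2}$, no $H$-decoy has exactly $T$ vertices, and $|U_h|\le Kbe^{sh}\log^3n$ for all $h=0,\dots,H$.

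*Proof.* There are at most $nd^T$ self-avoiding paths with $T$ vertices. Apply (1) with $u=(1+s)/2$. The probability that one of them is an $H$-decoy is at most $ne^HZ(u)^T\le n^{-2}$.

For the second claim we bound the $k$th moment of $|U_h|$, where $k=\lceil3\log n\rceil$. Encode a tuple $(u_1,\dots,u_k)\in U_h^k$ as follows, starting from $\Gamma_0=X$.

- If $u_j\in\Gamma_{j-1}$, write down $u_j$ and let $\Gamma_j=\Gamma_{j-1}$.
- Otherwise take a decoy witnessing $u_j\in U_h$. Write down its part after its last visit to $\Gamma_{j-1}$, or all of it if there is no visit. Add this part to $\Gamma_{j-1}$ to form $\Gamma_j$.

The encoding determines the tuple. A path written at step $j$ is a decoy that avoids $\Gamma_{j-1}$ and starts at a neighbor of it. There are at most $|\Gamma_{j-1}|\Delta d^{r-1}$ candidate paths with $r$ vertices. By (1), each is a decoy with probability at most $e^{sh}d^{-r}$. The paths in an encoding are disjoint, so these events are independent. Summing over encodings from the last step to the first gives
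$$\mathbb E|U_h|^k\le\left[(|X|+kT)(1+2Te^{sh})\right]^k.$$
The bracket is $O(be^{sh}\log^3n)$. The probability that $|U_h|$ exceeds $e$ times the bracket is at most $e^{-k}\le n^{-3}$. A union bound over $h$ finishes the proof. ∎

Let $\mathcal E_2$ be the event of Lemma 2, or the sure event if $s=1$. We work on $\mathcal E_1\cap\mathcal E_2$ and count queries in a run that ignores the budget limit.

A bisection splits a shortest gap of length $\ell$ into two parts. One part has ends with opposite votes and length at most $\lceil\ell/2\rceil$. Either this part is a gap, and the next step is again a bisection, or it is a newly exposed pair of adjacent blocks with opposite votes. There are at most $\Delta|X|$ such pairs. Hence the whole run has at most $\Delta|X|\lceil\log_2n\rceil$ bisections.

Next we show that every $h$-trail $v_0,\dots,v_r$ ends in $U_h$. One of $v_0,v_1$ is in $X$, so there is a last index $j$ with $v_j\in X$. If $j=r$ we are done. Otherwise $v_{j+1},\dots,v_r$ all have true label $-\sigma$. There are fewer than $T$ of them, since otherwise the first $T$ would form an $H$-decoy. They therefore form an $h$-decoy that starts next to $X$.

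It follows that tracing opens at most $\Delta|U_h|$ blocks up to the end of level $h$. The seeds cost at most $q/2$ queries, and a block costs at most $\Delta t$. The total up to the end of level $h$ is at most
$$\frac q2+\Delta^2t\left(|X|\lceil\log_2n\rceil+|U_h|\right)\le\frac q2+K_1be^{sh}\log^4n\tag{4}$$
for a constant $K_1$. For any $s$, step 3 ends within $q/2+K_1b\log^4n$ queries.

**The error.** Consider a tree in $G$ whose vertices all have label $\sigma$, rooted at a seed outside $X$. An *$h$-break* of this tree is a path directed away from the root, with at most $T$ vertices, all in $X$, whose $\sigma$-score is less than $-h$.

**Lemma 3.** On $\mathcal E_1$ the following hold for any such tree.

(i) If it avoids $X$, every recorded estimate is correct on it.

(ii) If it has no $h$-break, every estimate recorded at level $h$ or later is correct on its vertices outside $X$.

*Proof.* The root lies in an open block outside $X$, so its estimate is correct. Suppose that some vertex of the tree outside $X$ has estimate $-\sigma$, and let $v$ be one of least depth. On the tree path from the root to $v$, let $v_0$ be the last vertex with estimate $\sigma$. Let $v_1,\dots,v_r=v$ be the vertices after it. By the choice of $v$, the vertices $v_1,\dots,v_{r-1}$ lie in $X$. By (3), $v_0$ and $v_1$ lie in open blocks.

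In case (i) we have $r=1$. In case (ii), suppose that $v_1,\dots,v_j$ lie in open blocks, with $j<r$. Their votes equal their estimates, which are $-\sigma$. As there is no $h$-break, $v_0,\dots,v_j$ is a trail at level $h$ and at all later levels. No rule applies when an estimate is recorded, so $v_{j+1}$ lies in an open block too.

In both cases $v$ lies in an open block. Its estimate is then $F(v)=f(v)=\sigma$, a contradiction. ∎

Let $Q=q/(2K_1b\log^4n)$. If $Q<1$, the theorem follows from $\mathrm{err}\le n$. So assume $Q\ge1$, and put
$$M=\lceil6n\log n/N_0\rceil=O(n\log^2n/q).$$
Using Lemma 1, partition each component of $f$ with at least $M$ vertices into connected *groups* of size between $M$ and $\Delta M$. The groups are used only in the analysis.

Discard the groups that have more than half of their vertices in $X$. These groups and $X$ together cover at most $2|X|$ vertices. A remaining group has no seed outside $X$ with probability at most $e^{-N_0M/(2n)}\le n^{-3}$. Hence the event $\mathcal E_3$ that all remaining groups have such a seed has probability at least $1-n^{-2}$.

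Condition on seeds satisfying $\mathcal E_3$. In each remaining group, fix a spanning tree rooted at a seed outside $X$. These trees are independent of the answers. The failure of $\mathcal E_1$, $\mathcal E_2$ or $\mathcal E_3$ adds at most $4/n$ to the expected error.

If $s=1$, step 3 is completed within the budget. At most $|X|$ groups meet $X$, so Lemma 3(i) gives
$$\mathrm{err}\le\mu_f(M)+2|X|+\Delta M|X|.$$
The last term is $O(nb\log^3n/q)$, as required.

If $s<1$, let $h=\min\{H,\lfloor s^{-1}\log Q\rfloor\}$. By (4), level $h$ is completed within the budget. A path directed away from a root is determined by its last vertex and its length. So there are at most $|X|T$ candidates for an $h$-break in all the trees together. By (2), each is a break with probability at most $e^{-(1-s)h}$. A break spoils at most one group, so Lemma 3(ii) gives
$$\mathbb E[\mathrm{err}]\le\mu_f(M)+2|X|+\Delta M|X|Te^{-(1-s)h}+4/n.\tag{5}$$
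Finally, $\Delta M|X|T=O(n/Q)$ and $e^{-(1-s)h}\le n^{-3}+eQ^{-(1-s)/s}$. The third term of (5) is therefore $O(1+nQ^{-1/s})$. This proves Theorem 2. ∎

## 5 Persistent Noise on Lattices

In [13], S² is applied to nonparametric classification by running it on a lattice $\{0,\dots,N-1\}^D$. Balls in a lattice are small, which limits the cost of following decoys. This removes the polynomial term when the noise is weak. It does not always do so when the noise is strong.

**Theorem 3.**

(a) Let $D\ge2$ and $(1-2\gamma)\lambda>\log(2D-1)$. Let $f$ be a $\beta$-balanced labeling of the $D$-dimensional lattice, and let $b\ge\max(|\partial C|,1)$. If $q\ge K(b\log^{D+2}n+\beta^{-1}\log^2n)$, then Algorithm 1 has expected error $O(b\log n)$.

(b) There is $\gamma_0<1/2$ such that the following holds for every $\gamma\in[\gamma_0,1/2)$ and infinitely many $n$. On the four-dimensional lattice with $n$ vertices, every algorithm with $q\le cn^{8/9}$ has expected error at least $cn^{7/9}$ on some $\frac13$-balanced labeling with $|\partial C|\le Kn^{3/4}$.

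For the labelings in (b), part (a) gives error $\tilde O(n^{3/4})$ from $\tilde O(n^{3/4})$ queries when the noise is weak. So the two regimes are polynomially separated on the same graph.

*Proof of (a).* Here $\Delta=2D$ and $s<1$. The set $U_H$ lies within distance $T$ of $X$, so $|U_H|\le(2T+1)^D|X|$. The left side of (4) with $h=H$ is then at most $q$. Hence level $H$ is completed, and (5) applies with $h=H$ and $\mu_f(M)=0$. ∎

Part (b) is proved in Appendix C.3. We do not locate the critical noise rate of a lattice. More generally, Theorem 1 concerns the worst graph of a given degree, and the best rate on each fixed graph remains open.

## References

1. P. Afshani, E. Chiniforooshan, R. Dorrigiv, A. Farzan, M. Mirzazadeh, N. Simjour, H. Zarrabi-Zadeh. On the complexity of finding an unknown cut via vertex queries. COCOON, 2007.
2. E. Aïdékon, Y. Hu, O. Zindy. The precise tail behavior of the total progeny of a killed branching random walk. *Ann. Probab.*, 2013.
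3. E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.*, 2008.
4. E. Arikan. An inequality on guessing and its application to sequential decoding. *IEEE Trans. Inform. Theory*, 1996.
5. N. Berger, Y. Peres. Detecting the trail of a random walker in a random scenery. *Electron. J. Probab.*, 2013.
6. L. Boczkowski, U. Feige, A. Korman, Y. Rodeh. Navigating in trees with permanently noisy advice. *ACM Trans. Algorithms*, 2021.
7. M. Braverman, E. Mossel. Noisy sorting without resampling. SODA, 2008.
8. M. Bressan, N. Cesa-Bianchi, T. d'Orsi, E. Esposito, S. Lattanzi. Active learning on adversarially corrupted graphs. arXiv:2607.04869, 2026.
9. N. Cesa-Bianchi, C. Gentile, F. Vitale, G. Zappella. Active learning on trees and graphs. COLT, 2010.
10. I. Chien, H. Zhou, P. Li. HS²: Active learning over hypergraphs with pointwise and pairwise queries. AISTATS, 2019.
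11. V. Cohen-Addad, S. Lattanzi, S. Meierhans. Algorithms and hardness for active learning on graphs. ICML, 2025.
12. J. Coughlan, A. Yuille. Bayesian A\* tree search with expected O(N) node expansions: applications to road tracking. *Neural Computation*, 2002.
13. G. Dasarathy, R. Nowak, X. Zhu. S²: An efficient graph based active learning algorithm with application to nonparametric classification. COLT, 2015.
14. R. Fano. A heuristic discussion of probabilistic decoding. *IEEE Trans. Inform. Theory*, 1963.
15. D. Geman, B. Jedynak. An active testing model for tracking roads in satellite images. *IEEE Trans. PAMI*, 1996.
16. A. Guillory, J. Bilmes. Label selection on graphs. NIPS, 2009.
17. I. Jacobs, E. Berlekamp. A lower bound to the distribution of computation for sequential decoding. *IEEE Trans. Inform. Theory*, 1967.
18. J. John, S. Meierhans, M. Probst Gutenberg. An approximation algorithm for graph label selection. arXiv:2605.18623, 2026.
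19. R. Pemantle. Search cost for a nearly optimal path in a binary tree. *Ann. Appl. Probab.*, 2009.
20. M. Thiessen, T. Gärtner. Active learning of convex halfspaces in graphs. NeurIPS, 2021.

## Appendix A. Proof of Proposition 1

Let $m=\lfloor b/4\rfloor$. Take two paths $A^+$ and $A^-$, labeled $+1$ and $-1$, each with at least $n/3$ vertices. Join them by $m$ disjoint paths with $\ell\le n/(4m)$ interior vertices each. On each joining path, let the label change across one uniformly random edge, independently of the other paths. The degrees are at most $3$, the labeling is $\frac13$-balanced, and $|\partial C|\le b$.

With $\ell=1$, each interior vertex is misclassified with probability at least $\gamma$, even if all answers are known. Hence $\mathcal R\ge\gamma m$. This also gives the lower bound on $\mathcal R^{\rm na}$ when $q>n/10$.

For $q\le n/10$, take $\ell=\lfloor n/(4m)\rfloor$ and reveal the true labels of the queried vertices. The $q_i$ queries inside path $i$ divide its $\ell+1$ edges into $q_i+1$ stretches. Given that the cut lies in a stretch of $j$ edges, the expected error on that stretch is at least $(j-1)/4$. By convexity, the total expected error is at least
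$$\frac14\sum_{i=1}^m\left(\frac{\ell+1}{q_i+1}-1\right)\ge\frac m4\left(\frac{n}{5q}-1\right)\ge\frac{mn}{40q}.$$

For the upper bound, select each vertex independently with probability $p=q/(2n)$. Give up if more than $q$ are selected, which has probability at most $e^{-q/6}$. Otherwise query them, and output a labeling with at most $b$ boundary vertices that disagrees with the fewest answers.

A non-constant labeling is determined by its boundary and the labels on it, so there are $n^{O(b)}$ candidates. By a Chernoff bound, a candidate at distance $j$ from $f$ does at least as well as $f$ with probability at most
$$\left(1-p+2p\sqrt{\gamma(1-\gamma)}\right)^j\le e^{-cpj}.$$
A union bound gives error $O(p^{-1}b\log n)$ except with probability $1/n$. ∎

## Appendix B. Proof of Lemma 1

Root a spanning tree at a leaf, so that each vertex has at most $\Delta-1$ children. While at least $t$ vertices remain, remove the subtree of a deepest vertex whose subtree has at least $t$ vertices. This subtree has at most $1+(\Delta-1)(t-1)$ vertices. Fewer than $t$ vertices are left at the end. If there are any, they form a connected set adjacent to the last piece removed, and we add them to it. ∎

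## Appendix C. The Tightness of the Exponent

In this appendix all flip probabilities equal $\gamma$, and "score" means $(+1)$-score.

### C.1 Hiding a region

Let $f_0$ be a labeling, and let $V_1,\dots,V_m$ be disjoint *regions* on which $f_0=-1$. Each region contains a family of disjoint sets of $B$ vertices, called *rooms*. It also has a family of *routes*. A route $\pi$ is a subset of the region, together with a room $z(\pi)$ of the region that is disjoint from this subset. Routes have weights $\omega_\pi\ge0$, which sum to at most $1/2$ in each region.

Draw $f$ from $f_0$ by treating the regions independently. With probability $\omega_\pi$, change the labels on $\pi\cup z(\pi)$ to $+1$. With the remaining probability, leave the region *blank*. For a room $z$, put
$$\Lambda_z=\sum_{\pi:\,z(\pi)=z}\omega_\pi\exp\Big(\lambda\sum_{x\in\pi}y(x)\Big).$$

**Lemma 4.** Let $\tau\le1/2$. Suppose that in each region, given that it is blank, the expected number of rooms with $\Lambda_z\ge\tau$ is at least $\nu$. Then every algorithm with $q$ queries has $\mathbb E[\mathrm{err}]\ge B\tau(m\nu-2q)$.

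*Proof.* By averaging, we may assume that the algorithm is deterministic. Write $\mathbb P_i$ and $\mathbb E_i$ for conditioning on region $i$ being blank. Let $N_i$ count the rooms of region $i$ that receive a query. A region is blank with probability at least $1/2$, so $\sum_i\mathbb E_iN_i\le2\sum_i\mathbb EN_i\le2q$.

Fix a room $z$ in region $i$ and a vertex $v\in z$. Let $A$ be the event that $z$ receives no query and $\hat f(v)=-1$. This event is determined by the answers outside $z$. If a route $\pi$ with $z(\pi)=z$ is drawn, these answers have density $\exp(\lambda\sum_{x\in\pi}y(x))$ with respect to their law under $\mathbb P_i$. Hence
$$\mathbb P[\hat f(v)\ne f(v)]\ge\tfrac12\,\mathbb P_i[\hat f(v)=+1]+\mathbb E_i[\Lambda_z\mathbf 1_A]\ge\tau\,\mathbb P_i[z\text{ receives no query},\ \Lambda_z\ge\tau].$$
Summing over $v$, $z$ and $i$ gives $\mathbb E[\mathrm{err}]\ge B\tau\sum_i(\nu-\mathbb E_iN_i)$. ∎

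### C.2 The lower bound in Theorem 1

Let $a=\lambda+\log d$, so that vertex scores lie in $[-a,a]$. A sequence of $r$ scores is *sinking* if its partial sums satisfy $S_j\in[-h,0]$ for $j<r$, and $S_r<-h$. In that case $S_r\ge-h-a$. Let $p_r$ be the probability that the scores of $r$ distinct vertices of label $-1$ form a sinking sequence. Throughout, $h$ is an integer that is at least a large constant $h_0$, and $R=h^3$.

**Lemma 5.** $\sum_{r\le R}d^rp_r\ge c\,e^{sh}/h$.

*Proof.* Let $\xi$ be the score of a vertex of label $-1$. Define the tilted law $\mathbb P^*[\xi=x]=de^{sx}\,\mathbb P[\xi=x]$. It has total mass $Z(s)=1$ and mean $Z'(s)\le0$. So the walk $S_j$ with these increments is a supermartingale.

Its first step is $-a$ with positive constant probability. From $-a$, optional stopping shows that it leaves $[-h,0]$ downwards with probability at least $a/(h+a)$.

A sum of $\lceil Kh^2\rceil$ increments lies in $[-h,h]$ with probability at most $1/2$, by the bound on the largest binomial probability. So the walk stays in $[-h,0]$ for $R$ steps with probability at most $e^{-ch}$. It therefore sinks within $R$ steps with probability at least $c/h$.

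Finally, $d^rp_r=\mathbb E^*[e^{-sS_r};\text{ the first }r\text{ scores are sinking}]$, and $e^{-sS_r}\ge e^{sh}$ on this event. ∎

We need a graph in which sinking paths lead to many different places. A tree of depth $R$ would be far too large. We use a random regular graph whose size is only slightly more than the number of sinking paths. Put
$$P=2\lceil R^5e^{sh}\rceil+1,\qquad W=2RP.$$

**Lemma 6.** There is a rooted graph $J$ with at most $W$ vertices, together with $P$ extra vertices called *ports*, each joined to at most one vertex of $J$, and a family $\Pi$ of paths, with the following properties.

1. Counting edges to ports, the root has degree at most $d$ and all degrees are at most $\Delta$.
2. Each $\pi\in\Pi$ is a self-avoiding path in $J$ from the root, with at most $R$ vertices, together with a port joined to its last vertex. At most $d^r$ members have $r$ vertices.
3. Every component of $J$, and of $J-\pi$ for each $\pi\in\Pi$, is joined to a port.
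4. If all labels are $-1$, the expected number of ports that belong to a sinking member of $\Pi$ is at least $c_1e^{sh}/h^4$, for a constant $c_1>0$.

*Proof.* Take $W$ vertices, one of which is the root. Give $d$ numbered half-edges to the root, $\Delta$ to each other vertex, and one to each port. The total $\Delta W-1+P$ is even. Match the half-edges uniformly at random, independently of the answers. Every exploration below exposes $O(R^2)$ pairs, so more than $W$ half-edges always remain unmatched.

An *address* is a sequence in $\{1,\dots,d\}^r$ with $r\le R$. It describes a walk from the root $v_1$: its $i$th entry says by which of the $d$ half-edges, other than the one of arrival, to leave $v_i$. The address is *valid* if its first $r-1$ steps reach new non-port vertices $v_2,\dots,v_r$ and its last step reaches a port.

Each of the first $r-1$ steps fails with probability at most $(P+\Delta R)/(\Delta W)\le1/(3R)$. The last succeeds with probability at least $P/((\Delta+1)W)$. So an address of length $r$ is valid and sinking with probability at least $c\,p_r/R$.

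Condition on such an address, on its matched pairs, and on the answers at its vertices $\pi=\{v_1,\dots,v_r\}$. We bound the probabilities of two bad events.

*Another valid sinking address reaches the same port.* That address must also end at $v_r$. So it first departs from ours at some $v_j$ with $j<r$, passes through $\ell<R$ distinct vertices outside $\pi$ (possibly none), and returns to $\pi$. Its partial sum just before the return is at least $-h$, and $S_j\le0$. Hence these $\ell$ vertices have score at least $-h$.

For given $j$ and $\ell$ there are at most $d^{\ell+1}$ choices of half-edges. The last half-edge is matched into $\pi$ with probability at most $\Delta R/W$. By (1), the score condition has probability at most $e^{sh}d^{-\ell}$. This bad event therefore has probability at most
$$R^2\cdot de^{sh}\cdot\Delta R/W=O(R^{-3}).$$

*Some component of $J-\pi$ adjacent to $\pi$ is joined to no port.* From each of the at most $\Delta R$ unused half-edges of $\pi$, start a walk that always leaves by the first available half-edge. Stop it at a port or after $R^2$ steps. It meets $\pi$ or itself with probability at most $R^2\Delta(R+R^2)/W$. It completes $R^2$ steps without this happening and without finding a port with probability at most $(1-c/R)^{R^2}$. If all the walks reach ports without meeting $\pi$, the bad event does not occur. Its probability is therefore $O(R^5/W+Re^{-cR})=O(1/R)$.

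For large $h_0$, both bad events are avoided with conditional probability at least $1/2$. Addresses that avoid the first one end at distinct ports. Let $\Pi$ consist of the paths of valid addresses that avoid the second one; this family depends only on the matching. By Lemma 5, the expectation in property 4, averaged over matchings, is at least
$$\frac cR\sum_{r\le R}d^rp_r\ge c_1e^{sh}/h^4.$$
Fix a matching that attains this value. Delete loops, duplicate edges, edges between ports, and components of $J$ joined to no port. The root survives because $\Pi$ is non-empty. ∎

**The construction.** If $q>n/\log^{23}n$, then $n(b/q)^{1/s}\le b\log^{23}n$, and the bound $\mathcal R\ge cb$ of Proposition 1 suffices. So assume $q\le n/\log^{23}n$.

Let $h$ be the least integer with $h\ge h_0$ and $e^{sh}\ge(32\Delta/c_1)h^7q/b$. Then $h=O(\log n)$ and $e^{sh}=O(h^7q/b)$. Put $m=\lfloor b/(4\Delta R)\rfloor$. Since $b\ge\log^Kn$, we have $m\ge b/(8\Delta R)$. Moreover,
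$$mW=O(qh^{22})\le n/8,\qquad mP=O(qh^{19}).$$
Let $B=\lfloor n/(8mP)\rfloor$. Then $B\ge1$, and so $B\ge n/(16mP)$.

Take $m$ copies of $J$. Replace each port by a room, which is a path on $B$ vertices whose first vertex inherits the port's edge. This uses at most $n/4$ vertices. Form the remaining vertices into two paths $A^+$ and $A^-$, each with at least $n/3$ vertices. Join each root to its own vertex of $A^+$. Join the last vertex of each room to its own vertex of $A^-$. The resulting graph is connected and has degrees at most $\Delta$.

Let $f_0=+1$ exactly on $A^+$. The regions are the copies of $J$ with their rooms, and the routes are the members of $\Pi$. A route with $r$ vertices has weight $d^{-r}/(2R)$. By property 2, the weights in a region sum to at most $1/2$.

Every labeling $f$ that can be drawn is admissible:

- Its positive vertices are connected to $A^+$ through the roots.
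- Its negative vertices are connected to $A^-$ through the unchanged rooms, by property 3.
- Each region contributes at most $\Delta R+1$ cut edges.

Thus $f$ is $\frac13$-balanced and $|\partial C|\le4\Delta Rm\le b$.

A route with score $S$ contributes $e^S/(2R)$ to $\Lambda_{z(\pi)}$, and a sinking route has $S\ge-h-a$. So Lemma 4 applies with $\tau=e^{-h-a}/(2R)$ and $\nu=c_1e^{sh}/h^4$. Our choice of $h$ gives $m\nu\ge4q$. Therefore
$$\mathcal R\ge2qB\tau\ge c\,nh^{-22}e^{-h}\ge c\,h^{-22-7/s}\,n(b/q)^{1/s}.$$
Together with $\mathcal R\ge cb$, this completes the proof of Theorem 1. ∎

### C.3 The four-dimensional lattice

We prove Theorem 3(b). Let $w$ be a large integer, $N=500w^9$ and $n=N^4$. Write lattice points as $x=(x_1,x')$ with $x'\in\mathbb Z^3$. Tile $\{x_2\ge2N/5\}$ by $m=375w^{24}$ boxes of side $100w^3$. Let $f_0=+1$ on $\{x_2<2N/5\}$ and on the lines in the $x_2$ direction through the centers of the boxes. Let $f_0=-1$ elsewhere. The negative vertices of each box form a region.

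Place the origin at the center of a box. Its rooms are the cubes $z+\{0,\dots,w-1\}^4$, where $z\in w\mathbb Z^4$, $20w^3<z_1\le40w^3$ and $z'\in[0,w^3)^3$. There are $P=20w^8$ rooms, each with $B=w^4$ vertices.

**Routes.** Fix a room $z$ and let $L=z_1-1$. Fix points $g_0=0,g_1,\dots,g_L=z'$ of $\mathbb Z^3\cap[0,w^3]^3$, with consecutive points equal or adjacent. Let $(Y_i)$ be simple random walk on $\mathbb Z^3$ from the origin, conditioned to stay in $[-10w^3,10w^3]^3$ for $L$ steps. The probability of this condition tends to $1$. Put
$$u_j=g_j+Y_{\min(j,L-j)}.$$
In each slice $x_1=j$, for $1\le j\le L$, the route follows a fixed shortest path from $u_{j-1}$ to $u_j$. This path has at most three vertices. The route connects the origin to the room. Its weight is its probability divided by $2P$.

**Admissibility.** Every resulting labeling has $|\partial C|=O(w^{27})=O(n^{3/4})$, and its positive set is connected. In each slice $x_1=\text{const}$, the negative set is a three-dimensional box with some well-separated pieces removed. Each piece is a line, an interior cube, or at most three interior vertices. So the negative set of each slice is connected, and the line $x_2=x_3=x_4=N-1$ links the slices. The two classes have $(2/5+o(1))n$ and $(3/5-o(1))n$ vertices. Hence the labeling is $\frac13$-balanced.

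**The second moment.** In a blank region, $2P\Lambda_z$ has mean $1$ and second moment $\mathbb E\,\theta^{|\pi\cap\pi'|}$. Here $\pi,\pi'$ are independent random routes to $z$, and
$$\theta=\frac{(1-\gamma)^2}{\gamma}+\frac{\gamma^2}{1-\gamma}.$$
If the routes meet in slice $j$, then $\|u_j-u_j'\|_1\le4$. Therefore
$$|\pi\cap\pi'|\le6\,\big|\{i\ge0:\|Y_i-Y_i'\|_1\le4\}\big|.$$
Without the conditioning, $Y-Y'$ is a transient walk, so this count has an exponential tail that does not depend on $w$. Since $\theta\to1$ as $\gamma\to1/2$, there is $\gamma_0<1/2$ such that the unconditioned expectation is at most $2$ for all $\gamma\ge\gamma_0$. With the conditioning it is at most $4$ for large $w$. The Paley–Zygmund inequality now gives $\Lambda_z\ge1/(4P)$ with probability at least $1/16$.

Apply Lemma 4 with $\tau=1/(4P)$ and $\nu=P/16$. If $q\le mP/64=\Theta(n^{8/9})$, the expected error is at least $mw^4/128=\Theta(n^{7/9})$. ∎
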